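# Sparsity in $L_1$-Regularized Distributed Optimization: A Design-Free Guarantee for Every Round

Claude

*Autonomous unpublished manuscript*

## Abstract

ProxCoCoA+ fits a Lasso model by letting $K$ machines repeatedly solve Lasso subproblems on their own features. Its theory bounds the objective value, but not the number of features the iterates use. We bound this number for every data matrix with $n$ columns, assuming Gaussian response noise and exact local solves. In expectation, the $t$-th iterate is at most $Kn^{o(1)}$ times denser than the solution, apart from an additive constant and a transient of order $1/t$. Both the factor $K$ and the transient are necessary. The proof rests on a new anti-concentration inequality: the faces of codimension $m$ of any polyhedron with $n$ constraints lie at squared distance at least $m/n^{o(1)}-O(1)$ from a typical Gaussian point. No condition on angles is needed. We also show that the factor $n^{o(1)}$ in this inequality cannot be replaced by any power of $\log n$.

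## 1 Introduction

We study the Lasso problem
$$\min_{\alpha\in\mathbb R^n}\ \mathcal D(\alpha):=\tfrac12\|A\alpha-b\|^2+\lambda\|\alpha\|_1, \tag{A}$$
where the columns of $A\in\mathbb R^{d\times n}$ are divided among $K$ machines. In the ProxCoCoA+ framework of Smith, Forte, Jordan and Jaggi [1], each machine solves a smaller Lasso problem in every round. Those authors observe that the global vector inherits the sparsity of the local solutions [1, Appendix C.3]. They also use the sparsity of the final iterates as evidence against smoothing. This leaves a basic question: *how sparse are the iterates?*

Being a local Lasso solution is not enough. Each machine may use up to $d$ features, so an iterate may have $Kd$ nonzeros while the solution has one. The usual sparsity bounds require restricted eigenvalue conditions. These exclude strongly correlated features, which are the case where a full local solve helps most.

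For the solution of (A), noise can replace such conditions. If $b$ is Gaussian, Stein's identity relates the support to the degrees of freedom for every $A$ [7, 8]. This argument does not extend directly to the iterates. After the first round, a machine's local response depends nonlinearly on the noise, part of which the other machines have already fitted.

We therefore prove a statement that holds for all responses at once. With high probability, *every* dual feasible vector near the noise has few independent tight constraints, however that vector was computed.

### 1.1 Contributions

**Sparsity of the iterates.** We bound the support of each iterate by the support or the prediction error of the solution, plus a transient (Theorem 1). Averaged over rounds, we bound it by the degrees of freedom of the iterates, with no transient (Theorem 2). The design, the partition, the signal and $\lambda$ are arbitrary. To our knowledge these are the first bounds of this kind without conditions on the design.

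**Anti-concentration in every codimension.** Nazarov's inequality limits the Gaussian mass near the boundary of a polyhedron. Theorem 3 is a counterpart for faces of high codimension. It depends neither on the dimension nor on the angles between constraints, and it loses a factor $\exp(O(\sqrt{\log n\log\log n}))$.

**Lower bounds.** A loss of $\exp(\Omega(\sqrt{\log n}))$ in Theorem 3 is unavoidable. For the iterates, the factor $K$ is necessary, and the transient is tight up to $n^{o(1)}$ on two machines.

## 2 Setup

Fix $A$ with columns $x_1,\dots,x_n$, where $n\ge2$, and fix $\lambda>0$. The response is
$$b=\mu+\sigma\xi,\qquad \xi\sim N(0,I_d),$$
with arbitrary $\mu\in\mathbb R^d$ and $\sigma>0$. Let $\alpha^\star$ be any measurable choice of a solution of (A). The number of nonzeros of $\alpha$ is $\|\alpha\|_0$.

**Degrees of freedom.** For an estimator $\alpha=\alpha(b)$, set $\operatorname{df}(\alpha):=\mathbb E\langle\xi,A\alpha\rangle/\sigma$. Tibshirani and Taylor [8, Theorem 2] prove that for every $A$,
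$$\operatorname{df}(\alpha^\star)=\mathbb E\operatorname{rank}\{x_i:\alpha_i^\star\ne0\}\le\mathbb E\|\alpha^\star\|_0. \tag{1}$$

**Data partitioning.** Machine $k$ holds the columns indexed by $\mathcal P_k$. The partition is fixed and need not be balanced. The vector $\alpha_{[k]}$ agrees with $\alpha$ on $\mathcal P_k$ and vanishes elsewhere. Define a positive semidefinite matrix $M$ by
$$\|\alpha\|_M^2=\alpha^TM\alpha:=K\sum_{k=1}^K\|A\alpha_{[k]}\|^2-\|A\alpha\|^2 .$$

## 3 The ProxCoCoA+ Iteration

We use the default parameters of [1], namely $\gamma=1$ and $\sigma'=K$. The method starts from $\alpha^{(0)}=0$ and sets $\alpha^{(t)}=\alpha^{(t-1)}+\Delta^{(t)}$.

**Local subproblems.** In round $t$, machine $k$ chooses $\Delta^{(t)}_{[k]}$ to minimize
$$\langle A\alpha^{(t-1)}-b,\,A\Delta_{[k]}\rangle+\frac K2\|A\Delta_{[k]}\|^2+\lambda\|\alpha^{(t-1)}_{[k]}+\Delta_{[k]}\|_1. \tag{2}$$

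**Assumption 1 (basic local solutions).** *Each machine solves (2) exactly. The columns in the support of its output $\alpha^{(t)}_{[k]}$ are linearly independent.*

Such a solution always exists. Independence is automatic when the local solution is unique, for example when the columns are in general position [9].

**Remark 1.** The $\Theta$-approximation condition of [1] cannot imply sparsity when $\Theta>0$. It permits a small dense perturbation of any local solution that makes progress.

### 3.1 Primal-Dual Context

For a polyhedron $P=\{y:\langle a_i,y\rangle\le c_i\ \text{for all } i\}$ and a point $y\in P$, let
$$r_P(y):=\operatorname{rank}\{a_i:\langle a_i,y\rangle=c_i\}.$$
Define the local fit and the rescaled dual feasible set of machine $k$ by
$$u_k^{(t)}:=A\alpha^{(t-1)}+KA\Delta^{(t)}_{[k]},\qquad Q_k:=\{y:|\langle x_i,y\rangle|\le\lambda/\sigma\ \text{ for all } i\in\mathcal P_k\}.$$
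The optimality conditions of (2) say that $(b-u_k^{(t)})/\sigma\in Q_k$, and that every column in the local support gives a tight constraint. Hence
$$\|\alpha^{(t)}_{[k]}\|_0\le r_{Q_k}\big((b-u_k^{(t)})/\sigma\big). \tag{3}$$
The polyhedron $Q_k$ depends on neither the noise nor the round. A dense iterate can therefore occur only when a local residual lands on a high-codimension face of this fixed set.

## 4 Sparsity Analysis

For $n\ge3$ write
$$\Lambda_n:=\exp\big(C\sqrt{\log n\,\log\log n}\big)=n^{o(1)},$$
where $C$ is a sufficiently large absolute constant that we have not optimized. Proofs of the theorems are in the appendix.

### 4.1 Sparsity in Every Round

Our first theorem compares each iterate with the solution.

**Theorem 1.** *Under Assumption 1, for every $t\ge1$,*
$$\mathbb E\|\alpha^{(t)}\|_0\le2K\Lambda_{2n}\left(1+\mathbb E\|\alpha^\star\|_0+\frac{\mathbb E\|\alpha^\star\|_M^2}{\sigma^2t}\right). \tag{4}$$
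*Furthermore, with probability at least $1-\delta$, simultaneously for all $t\ge1$,*
$$\|\alpha^{(t)}\|_0\le K\Lambda_{2n}\left(\frac{2\|A\alpha^\star-\mu\|^2}{\sigma^2}+\frac{2\|\alpha^\star\|_M^2}{\sigma^2t}+\log\frac{eK}\delta\right). \tag{5}$$

**Example.** Suppose that $\|x_i\|\le1$, $\mu=A\alpha^\circ$ and $\lambda=2\sigma\sqrt{2\log(2n/\delta)}$. With probability at least $1-\delta$ we have $\sigma\|A^T\xi\|_\infty\le\lambda/2$. On this event, $\mathcal D(\alpha^\star)\le\mathcal D(\alpha^\circ)$ gives the standard bound
$$\|A\alpha^\star-\mu\|^2+\lambda\|\alpha^\star\|_1\le3\lambda\|\alpha^\circ\|_1 .$$
Also $\|\alpha^\star\|_M^2\le K\|\alpha^\star\|_1^2$. So with probability at least $1-2\delta$, every iterate with $t\ge K\|\alpha^\circ\|_1/\lambda$ satisfies
$$\|\alpha^{(t)}\|_0\le K\Lambda_{2n}\big(24\lambda\|\alpha^\circ\|_1/\sigma^2+\log(eK/\delta)\big).$$
In the usual scaling $\|\alpha^\circ\|_1=O(\sigma\sqrt d)$, and for fixed $\delta$, this is $K\sqrt d\,n^{o(1)}$. The trivial bound is $Kd$.

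### 4.2 Sparsity and Degrees of Freedom

For a unique Lasso solution, (1) equates expected sparsity with degrees of freedom. One direction of this identity survives along the run, starting from the first round.

**Theorem 2.** *Under Assumption 1, for every $T\ge1$,*
$$\frac1T\sum_{t=1}^T\mathbb E\|\alpha^{(t)}\|_0\le2K\Lambda_{2n}\left(1+\frac1T\sum_{t=1}^T\operatorname{df}(\alpha^{(t)})\right).$$

### 4.3 Faces of General Polyhedra

Both theorems follow from (3) and the next result.

**Theorem 3.** *Let $P\subseteq\mathbb R^d$ be defined by at most $n$ linear inequalities, where $n\ge3$. Let $X$ be Gaussian with any mean and identity covariance. With probability at least $1-\delta$,*
$$r_P(y)\le\Lambda_n\big(\|y-X\|^2+\log(e/\delta)\big)\qquad\text{for all }y\in P. \tag{6}$$
*Consequently, every random point $Y\in P$, however it depends on $X$, satisfies*
$$\mathbb E\,r_P(Y)\le\Lambda_n\big(2+\mathbb E\|Y-X\|^2\big). \tag{7}$$

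The theorem also has content on a single machine. The Lasso residual is the projection of the response onto the dual feasible set, so it is 1-Lipschitz in the response. Thus, with probability at least $1-\delta$, every basic Lasso solution $\alpha'$ for every response $b'$ satisfies
$$\|\alpha'\|_0\le\Lambda_{2n}\big((\|A\alpha^\star-\mu\|+\|b'-b\|)^2/\sigma^2+\log(e/\delta)\big).$$
This includes responses $b'$ chosen by an adversary who has seen the noise.

**Interpretation of the proof.** A union bound over the $n^m$ possible faces of codimension $m$ is useless here, and the faces may be arbitrarily ill-conditioned. Instead, we take the nearest such face and reveal its tight constraints in random order.

An entropy inequality shows that, if the face is close to $X$, the unrevealed normals must approach the span of the revealed ones very quickly. The revealed constraints then carry substantial information about the others. So the entropy of the next index drops by a large amount whenever the number revealed grows by a polylogarithmic factor. That entropy starts at no more than $\log n$, which limits $m$.

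## 5 Related Work

**Distributed solvers.** The analyses of CoCoA and related methods [1–5] bound suboptimality or duality gaps. With squared loss and exact solves, (2) is a parallel block coordinate method of the kind that Tibshirani [6] relates to Dykstra's algorithm. Sparsity can also be enforced by keeping only the highest-scoring coordinates, as in [22]. The iteration studied here has no such step.

**Sparsity of solutions and iterates.** Design-free results include the identities of [7, 8] and the variance bounds of Bellec and Zhang [10]. They concern the solution for a Gaussian response. Bounds on the support by the prediction error, such as that in [11], carry an eigenvalue of the design. Xiao and Zhang [12] keep proximal gradient iterates sparse under restricted eigenvalue conditions. Identification results [13] apply after a time that depends on a nondegeneracy margin.

**Gaussian anti-concentration.** Nazarov's argument bounds the Gaussian surface area of a polyhedron with $n$ facets by $O(\sqrt{\log n})$ [14, 15]. Higher-order estimates used in central limit theorems, such as those in [16], depend on a nondegeneracy parameter.

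**Proof techniques.** Pushing mass along normal cones is Nazarov's idea. Lemma 7 combines it with the I-MMSE calculation of Guo, Shamai and Verdú [17]. It is close to the result of Aishwarya and Li [18] that contractions decrease Gaussian-smoothed entropy. We also use Maurey's empirical method [20] and Hadwiger's formula for the Wills functional [21]. Tracking entropy while revealing random coordinates comes from the pinning, or correlation rounding, method [19].

## 6 Lower Bounds

We now examine the three sources of loss in Theorem 1.

**Proposition 4 (number of machines).** *If every machine holds a copy of $I_d$, then for a suitable solution $\alpha^\star$ and all $t\ge1$,*
$$\mathbb E\|\alpha^{(t)}\|_0=K\,\mathbb E\|\alpha^\star\|_0=K\operatorname{df}(\alpha^{(t)}).$$

**Proposition 5 (transient).** *For all $n\ge2$ and $T\ge1$ there is an instance with $K=2$ such that*
$$\mathbb E\|\alpha^\star\|_0\le2,\qquad \frac{\mathbb E\|\alpha^\star\|_M^2}{\sigma^2T}=O(n\log n),\qquad \mathbb E\|\alpha^{(t)}\|_0\ge n-1\quad(1\le t\le T).$$

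**Proposition 6 (no polylogarithmic factor).** *Let $p$ be a sufficiently large integer and $n=2^{p^2}$. There is a matrix $A$ with $n$ columns such that, with probability at least $0.9$, the polyhedron $P=\{y:\|A^Ty\|_\infty\le1\}$ contains a point $y$ with*
$$\|y-\xi\|\le4\qquad\text{and}\qquad r_P(y)=2^{\sqrt{\log_2n}}.$$

Thus Theorem 3 is optimal up to the factor $\sqrt{\log\log n}$ in the exponent. Proposition 6 does not show that ProxCoCoA+ visits such points. Whether the iterates themselves satisfy Theorems 1 and 2 with a polylogarithmic factor remains open.

# Appendix

## A Definitions and Standard Facts

We write $H$ for Shannon entropy, $h$ for differential entropy and $I$ for mutual information, all in nats. The vector $g\sim N(0,I_d)$ is independent of everything else. For a random vector $V$, let $\operatorname{Var}V:=\mathbb E\|V-\mathbb EV\|^2$.

**(F1)** If $X\sim N(0,I_d)$ and $W$ is discrete, then $\mathbb E\|\mathbb E[X\mid W]\|^2\le2H(W)$.

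Indeed, let $v=\mathbb E[X\mid W=w]$. Jensen's inequality gives $e^{\|v\|^2}\le\mathbb E[e^{\langle v,X\rangle}\mid W=w]\le e^{\|v\|^2/2}/\mathbb P(W=w)$.

**(F2)** (Donsker–Varadhan.) $I(U;V)\ge\mathbb EF(U,V)-\log\mathbb Ee^{F(U,\tilde V)}$, where $\tilde V$ has the law of $V$ and is independent of $U$.

**(F3)** If $Z\subset\mathbb R^q$ is a parallelotope whose edges have length at most $\eta$, then
$$\int_{\mathbb R^q}e^{-\pi\operatorname{dist}(x,Z)^2/\eta^2}dx\le(2\eta)^q .$$

To see this, split $\mathbb R^q$ according to the face whose relative interior contains the nearest point of $Z$. The faces spanned by a given set of $l$ edge directions are translates of one another and have volume at most $\eta^l$. Their normal cones tile the orthogonal complement. Together they contribute at most $\eta^l\eta^{q-l}$, and there are $2^q$ sets of directions.

**(F4)** A 1-Lipschitz function of a standard Gaussian vector has variance at most 1. It falls below its mean by more than $\sqrt{2s}$ with probability at most $e^{-s}$.

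## B Proof of the Polyhedral Inequality (Theorem 3)

Translating $P$, we may assume that $X\sim N(0,I_d)$. Write $s_i(y):=c_i-\langle a_i,y\rangle$ for the slack of constraint $i$, and put $\ell:=\lceil\log n\rceil$.

Fix $m\ge1$ such that the closed set $\Sigma_m:=\{y\in P:r_P(y)\ge m\}$ is nonempty. Let $Y$ be a measurable nearest point to $X$ in $\Sigma_m$, and put
$$\rho^2:=1+\mathbb E\|X-Y\|^2 .$$
The main task is to prove that
$$m\le\rho^2\exp\big(O(\sqrt{\ell\log\ell})\big). \tag{8}$$

Choose, by a fixed rule, $m$ constraints that are tight at $Y$ and have linearly independent normals. List them in uniformly random order as $i_1,\dots,i_m$. A *block* is the tuple of indices at a fixed set of positions. By exchangeability, the joint law of $(X,Y)$ and any collection of disjoint blocks depends only on the block sizes.

For an index $i$ in the list and a block $S$ not containing it, define the residual
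$$\operatorname{res}(i,S):=\operatorname{dist}\big(a_i,\operatorname{span}\{a_k:k\in S\}\big)>0 .$$

In Lemmas 8 and 9, the number $\varepsilon\in(0,1]$ and the integers $j,J$ satisfy
$$j\ge\rho^2/\varepsilon^2,\qquad J=j\ell,\qquad 4J<m. \tag{9}$$
A block $S$ has entropy at most $|S|\ell$. Hence, by (F1),
$$\mathbb E\|\mathbb E[Y\mid S]\|^2\le4|S|\ell+2\rho^2\le14J\ell\qquad\text{whenever }|S|\le3J. \tag{10}$$

### B.1 Entropy Along Normal Cones

Our first lemma says that randomness added along a monotone relation contributes its full amount of entropy.

**Lemma 7.** *Let $V$ be a square-integrable random vector and $N$ a bounded random vector. Suppose that $\langle v-v',\nu-\nu'\rangle\ge0$ for any two possible values $(v,\nu)$ and $(v',\nu')$ of $(V,N)$. Then, for any further random variable $W$ and any $\varepsilon>0$,*
$$h(V+N+\varepsilon g)-h(V+\varepsilon g)\ge I(N;\,N+\varepsilon g\mid V,W).$$

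*Proof.* Put $V_s=V+sN$ and $Z_s=V_s+\varepsilon g$. The density $p_s$ of $Z_s$ has score
$$\nabla\log p_s(Z_s)=(\mathbb E[V_s\mid Z_s]-Z_s)/\varepsilon^2 .$$
The score is square-integrable uniformly in $s$ and $N$ is bounded, so we may differentiate the entropy. Using $\mathbb E\langle N,g\rangle=0$,
$$\frac d{ds}h(Z_s)=-\mathbb E\langle N,\nabla\log p_s(Z_s)\rangle=\varepsilon^{-2}\,\mathbb E\big\langle N,V_s-\mathbb E[V_s\mid Z_s]\big\rangle. \tag{11}$$
Let $(V',N')$ be a conditionally independent copy of $(V,N)$ given $Z_s$. The right side of (11) equals
$$\frac1{2\varepsilon^2}\,\mathbb E\big\langle N-N',\,V-V'+s(N-N')\big\rangle .$$
By the hypothesis, this is at least
$$\frac s{\varepsilon^2}\,\mathbb E\|N-\mathbb E[N\mid Z_s]\|^2\ \ge\ \frac s{\varepsilon^2}\,\mathbb E\|N-\mathbb E[N\mid Z_s,V,W]\|^2 .$$
Applying (11) conditionally on $(V,W)$ shows that the last expression is $\frac d{ds}h(Z_s\mid V,W)$. Now integrate over $s\in[0,1]$. $\square$

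### B.2 Decay of the Residuals

Next we show that the tight constraints at a point close to $X$ must be badly conditioned.

**Lemma 8.** *Assume (9). Let $S^+$ be a block of size at least $2J$, let $G$ be a sub-block of size $j$, and let $i$ be the index at a fixed position outside $S^+$. Then*
$$\mathbb P\big(\operatorname{res}(i,S^+)>5e^{32}\ell\varepsilon\operatorname{res}(i,G)\big)\le\tfrac14 .$$

*Proof.* Take disjoint blocks $G,G',S$ of sizes $j,j,J$. For an index $k$ in $G'$ or $S$, let $e_k$ be the component of $a_k$ orthogonal to the normals in $G$, scaled to unit length. Let $\omega_k$ be independent and uniform on $[0,1]$. Define
$$N:=\frac1\ell\sum_{k\in S}\omega_ke_k,\qquad N_0:=\frac12\sum_{k\in G'}e_k .$$

*Monotonicity.* Consider two outcomes $(y,\nu)$ and $(y',\nu')$ of $(Y,N)$ with the same $G$. Then $y-y'$ is orthogonal to the normals in $G$. For each constraint $k$ used in $\nu$,
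$$\langle e_k,y-y'\rangle=s_k(y')/\operatorname{res}(k,G)\ge0 .$$
Thus $\langle\nu,y-y'\rangle\ge0$, and likewise $\langle\nu',y'-y\rangle\ge0$. Lemma 7, applied conditionally on $(G,G')$, gives
$$\mathcal I:=I(N;N+\varepsilon g\mid Y,G,G',S)\le h(Y+N+\varepsilon g\mid G,G')-h(Y+\varepsilon g\mid G,G').$$
The shift $N_0$ is determined by $(G,G')$, and $H(G,G')\le2j\ell=2J$. Therefore
$$\mathcal I\le h(Y+N-N_0+\varepsilon g)-h(Y+\varepsilon g)+2J. \tag{12}$$

*Size of the displacement.* Averaging $N-N_0$ over the $\omega_k$ gives
$$\bar N=\frac1{2\ell}\sum_kw_ke_k,$$
where $w_k=1$ on $S$ and $w_k=-\ell$ on $G'$. These weights sum to zero. The $e_k$ are exchangeable unit vectors, with a common expected inner product $\chi\ge-1$. Hence
$$\mathbb E\|\bar N\|^2=\frac{(1-\chi)(J+J\ell)}{4\ell^2}\le\frac J\ell .$$
It follows that $\mathbb E\|N-N_0\|^2\le J/\ell+J/(12\ell^2)\le2J$. By (10) and Cauchy–Schwarz,
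$$\mathbb E\langle Y,N-N_0\rangle=\mathbb E\big\langle\mathbb E[Y\mid G,G',S],\bar N\big\rangle\le4J .$$
So $\mathbb E\|Y+N-N_0\|^2-\mathbb E\|Y\|^2\le10J$.

*Upper bound on $\mathcal I$.* Let $\Gamma=N(0,(1+\varepsilon^2)I_d)$, which is the law of $X+\varepsilon g$. For a square-integrable $Z$ with a density,
$$h(Z)=\frac d2\log\big(2\pi(1+\varepsilon^2)\big)+\frac{\mathbb E\|Z\|^2}{2(1+\varepsilon^2)}-\mathrm{KL}(Z\,\|\,\Gamma).$$
Joint convexity of relative entropy gives
$$\mathrm{KL}(Y+\varepsilon g\,\|\,\Gamma)\le\mathbb E\|X-Y\|^2/(2\varepsilon^2)\le j/2 .$$
The other relative entropy is nonnegative, so (12) yields $\mathcal I\le5J+j/2+2J\le8J$.

*Lower bound on $\mathcal I$.* Condition on $Y$ and the three blocks. For $k\in S$, the distance from $e_k$ to the span of the other vectors $e_{k'}$, $k'\in S$, is
$$\tau_k:=\frac{\operatorname{res}(k,(G\cup S)\setminus k)}{\operatorname{res}(k,G)} .$$
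Projecting $N+\varepsilon g$ onto the corresponding orthogonal direction gives $\tau_k\omega_k/\ell$ plus $N(0,\varepsilon^2)$ noise. This observation carries at least $\log_+\!\big(\tau_k/(\ell\varepsilon\sqrt{2\pi e})\big)$ nats about $\omega_k$.

The $\omega_k$ are independent, so the information about all of them is at least the sum of the individual amounts. Since $\sqrt{2\pi e}<5$, exchangeability gives
$$\mathbb E\log_+\frac{\tau_k}{5\ell\varepsilon}\le\frac{\mathcal I}J\le8 .$$
By Markov's inequality, $\mathbb P(\tau_k>5e^{32}\ell\varepsilon)\le1/4$. This proves the claim for a block $S^+$ of size $j+J-1$. Enlarging $S^+$ only decreases the residual. $\square$

### B.3 Information Shared by Two Blocks

Rapid decay of the residuals forces disjoint blocks to be strongly dependent.

**Lemma 9.** *Assume (9) and put $\eta:=e^{38}\ell^2\varepsilon$. There is an integer $q\in[2J,3J)$ such that disjoint blocks $S,S^+$ of sizes $j+1$ and $q$ satisfy*
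$$I(S;S^+)\ge(j+1)\Big(\tfrac18\log\tfrac1\eta-2\Big).$$

*Proof.* We may assume $\eta<1$. The sequence $\bar Y_q:=\mathbb E[Y\mid i_1,\dots,i_q]$ is a martingale. By (10), its first $3J$ increments have total expected squared norm at most $14J\ell$. So some $q\in[2J,3J)$ satisfies
$$\mathbb E\|\bar Y_{q+1}-\bar Y_q\|\le4\sqrt\ell .$$
Fix this $q$. Draw $(X',Y')$ from the conditional law of $(X,Y)$ given $S^+$, conditionally independently of everything else. We show that $Y'$ is nearly tight on many constraints of $S$, which would be unlikely if it were independent of $S$.

*Many slacks are small.* Fix a position of $S$, with index $i$. Put $y^-=\mathbb E[Y\mid S^+]$ and $y^+=\mathbb E[Y\mid S^+,i]$. Both points are tight on all of $S^+$, and $s_i(y^+)=0$. Therefore
$$\mathbb E[s_i(Y')\mid S^+,i]=s_i(y^-)=\langle a_i,y^+-y^-\rangle\le\operatorname{res}(i,S^+)\,\|y^+-y^-\|.$$
Since $Y'\in P$, the slack $s_i(Y')$ is nonnegative. Markov's inequality gives
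$$\mathbb P\big(s_i(Y')>32\sqrt\ell\operatorname{res}(i,S^+)\big)\le\tfrac18 .$$

Let $G$ be a sub-block of $S^+$ of size $j$. The blocks $G$ and $S\setminus i$ have the same size, so by symmetry
$$\mathbb P\big(\operatorname{res}(i,G)>\operatorname{res}(i,S\setminus i)\big)\le\tfrac12 .$$
Combine these two bounds with Lemma 8. With probability at least $1-\frac18-\frac12-\frac14=\frac18$,
$$0\le s_i(Y')\le\eta\operatorname{res}(i,S\setminus i). \tag{13}$$
Let $R$ be the number of $i\in S$ that satisfy (13). Then $\mathbb ER\ge(j+1)/8$.

*Small slacks are unlikely under independence.* Consider the following function of $S$ and $(X',Y')$:
$$F:=R\log(1/\eta)-\pi\|X'-Y'\|^2/\eta^2 .$$
The pair $(X',Y')$ has the law of $(X,Y)$, and $\pi\rho^2/\eta^2\le j$ by (9). Hence
$$\mathbb EF\ge\tfrac{j+1}8\log(1/\eta)-j .$$

Fix a value of $S$. For $U\subseteq S$, let $C_U$ be the set of points whose slacks satisfy the bounds in (13) for all $i\in U$. Taking $U$ to be the set counted by $R$ shows that, pointwise,
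$$e^F\le\sum_{U\subseteq S}\eta^{-|U|}\,e^{-\pi\operatorname{dist}(X',C_U)^2/\eta^2}.$$
The set $C_U$ is a cylinder over a parallelotope in $\operatorname{span}\{a_i:i\in U\}$. Its edges point along the dual basis, and their lengths are
$$\eta\,\frac{\operatorname{res}(i,S\setminus i)}{\operatorname{res}(i,U\setminus i)}\le\eta .$$
The standard Gaussian density on this span is at most $2^{-|U|}$. By (F3), each term of the sum has expectation at most 1 when $X'$ is standard Gaussian and independent of $S$. So $\mathbb Ee^F\le2^{j+1}$ under the product law.

Data processing and (F2) now give
$$I(S;S^+)\ge I\big(S;(X',Y')\big)\ge\mathbb EF-(j+1)\log2,$$
which proves the lemma. $\square$

### B.4 Completing the Proof

Let $H_l:=H(i_{l+1}\mid i_1,\dots,i_l)$ for $0\le l<m$. By exchangeability,
$$\ell\ge H_0\ge H_1\ge\dots\ge0 .$$
Set $j_t:=\lceil\rho^2/\varepsilon^2\rceil(4\ell)^t$. Suppose that $t\ge1$ and $j_{t+1}<m$. Then (9) holds with $j=j_t$, and $4J=j_{t+1}$. For the blocks of Lemma 9, the chain rule gives
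$$I(S;S^+)=\sum_{l=0}^{j}(H_l-H_{q+l})\le j_{t-1}\ell+(j+1)\big(H_{j_{t-1}}-H_{j_{t+1}}\big).$$
Since $j_{t-1}\ell\le j$, Lemma 9 implies
$$H_{j_{t-1}}-H_{j_{t+1}}\ge\tfrac18\log(1/\eta)-3. \tag{14}$$

Choose $\varepsilon=\exp(-\sqrt{\ell\log\ell})$ and $k=\lceil10\sqrt{\ell/\log\ell}\,\rceil$. When $\ell$ exceeds an absolute constant, the right side of (14) is at least $\frac19\sqrt{\ell\log\ell}$. If $j_{2k}<m$, summing (14) over $t=1,3,\dots,2k-1$ would give $\ell\ge10\ell/9$. Hence
$$m\le j_{2k}\le2\rho^2\varepsilon^{-2}(4\ell)^{2k},$$
which is (8). For bounded $\ell$, (8) follows from $m\le n$.

Now apply (F4) to $\operatorname{dist}(X,\Sigma_m)$ with $s=\log(n/\delta)$, and take a union bound over $m\le n$. With probability at least $1-\delta$, every nonempty $\Sigma_m$ satisfies
$$1+\mathbb E\operatorname{dist}(X,\Sigma_m)^2\le2+2\operatorname{dist}(X,\Sigma_m)^2+4\log(n/\delta).$$
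Given $y\in P$ with $r_P(y)\ge1$, use this inequality and (8) with $m=r_P(y)$. Absorbing a factor $O(\log n)$ into $\Lambda_n$ proves (6).

Finally, (6) says that $\sup_{y\in P}\big(r_P(y)/\Lambda_n-\|y-X\|^2\big)$ exceeds $1+s$ with probability at most $e^{-s}$. Its expectation is therefore at most 2, which proves (7). $\square$

## C Sparsity Proofs

We use two identities. First, the optimality conditions of the $K$ subproblems combine to
$$A^T(b-A\alpha^{(t)})-M\Delta^{(t)}\in\lambda\,\partial\|\alpha^{(t)}\|_1. \tag{15}$$
Second, the mean-variance decomposition over $k$ gives, for any $v\in\mathbb R^d$ and $\alpha,\Delta\in\mathbb R^n$,
$$\frac1K\sum_k\|A\alpha+KA\Delta_{[k]}-v\|^2=\|A(\alpha+\Delta)-v\|^2+\|\Delta\|_M^2. \tag{16}$$

A Lasso fit is unique and Lipschitz in its response. By induction, each $A\alpha^{(t)}_{[k]}$ is a Lipschitz function of $b$, so it has finite moments.

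### C.1 Proof of Theorem 1

By (15), $-M\Delta^{(t)}\in\partial\mathcal D(\alpha^{(t)})$, so the standard proximal point argument applies. The subgradient inequality at $\alpha^{(t-1)}$ shows that $\mathcal D(\alpha^{(t)})$ is nonincreasing. Monotonicity of $\partial\mathcal D$ gives $\langle\Delta^{(t)}-\Delta^{(t+1)},\Delta^{(t+1)}\rangle_M\ge0$, so $\|\Delta^{(t)}\|_M$ is also nonincreasing.

The subgradient inequality at $\alpha^\star$ gives
$$2\big(\mathcal D(\alpha^{(t)})-\mathcal D(\alpha^\star)\big)+\|\Delta^{(t)}\|_M^2\le\|\alpha^{(t-1)}-\alpha^\star\|_M^2-\|\alpha^{(t)}-\alpha^\star\|_M^2 .$$
Sum over rounds, and use $\|A(\alpha-\alpha^\star)\|^2\le2(\mathcal D(\alpha)-\mathcal D(\alpha^\star))$. This yields
$$\|A(\alpha^{(t)}-\alpha^\star)\|^2+\|\Delta^{(t)}\|_M^2\le\|\alpha^\star\|_M^2/t .$$
By (16), for every $v$,
$$\sum_k\|u_k^{(t)}-v\|^2\le2K\big(\|A\alpha^\star-v\|^2+\|\alpha^\star\|_M^2/t\big). \tag{17}$$

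For deterministic $v$, apply Theorem 3 to $Q_k$ with $X=(b-v)/\sigma$. The point in (3) is at distance $\|u_k^{(t)}-v\|/\sigma$ from $X$.

To obtain (5), take $v=\mu$, use (6) with failure probability $\delta/K$ on each machine, and sum using (17).

To obtain (4), take $v=\mathbb EA\alpha^\star$ and use (7) and (17). It remains to bound $\operatorname{Var}(A\alpha^\star)$. Let $\tilde\alpha^\star$ be the solution for an independent response $\tilde b$. Monotonicity of $\partial\|\cdot\|_1$ gives
$$\|A(\alpha^\star-\tilde\alpha^\star)\|^2\le\langle b-\tilde b,A(\alpha^\star-\tilde\alpha^\star)\rangle .$$
Taking expectations and using (1),
$$\operatorname{Var}(A\alpha^\star)\le\sigma^2\operatorname{df}(\alpha^\star)\le\sigma^2\,\mathbb E\|\alpha^\star\|_0 .\qquad\square$$

### C.2 Proof of Theorem 2

Use (3) and (7) with $X=(b-\mathbb Eu_k^{(t)})/\sigma$ to get
$$\mathbb E\|\alpha^{(t)}_{[k]}\|_0\le\Lambda_{2n}\big(2+\operatorname{Var}(u_k^{(t)})/\sigma^2\big). \tag{18}$$

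Run the method on an independent response $\tilde b$, and put $\zeta^t=\alpha^{(t)}-\tilde\alpha^{(t)}$. By (15) and monotonicity of $\partial\|\cdot\|_1$,
$$\|A\zeta^t\|^2+\tfrac12\|\zeta^t-\zeta^{t-1}\|_M^2+\tfrac12\|\zeta^t\|_M^2-\tfrac12\|\zeta^{t-1}\|_M^2\le\langle b-\tilde b,A\zeta^t\rangle .$$
Sum over $t$, recalling that $\zeta^0=0$. Applying (16) to the difference of the two runs gives
$$\frac1K\sum_{t=1}^T\sum_k\|u_k^{(t)}-\tilde u_k^{(t)}\|^2\le2\sum_{t=1}^T\langle b-\tilde b,A\zeta^t\rangle .$$
In expectation this reads
$$\sum_{t=1}^T\sum_k\operatorname{Var}(u_k^{(t)})\le2K\sigma^2\sum_{t=1}^T\operatorname{df}(\alpha^{(t)}).$$
Summing (18) over $t$ and $k$ finishes the proof. $\square$

## D Proofs of the Lower Bounds

### D.1 Proof of Proposition 4

Let $\beta$ be the soft-thresholding of $b$ at level $\lambda$. In round 1 each machine returns $\beta/K$, and this is a fixed point of the iteration. Placing $\beta$ on a single machine gives a solution $\alpha^\star$ with the same fit. Its support columns are independent, so (1) holds with equality. $\square$

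### D.2 Proof of Proposition 5

Put $m=n-1$, $\kappa=2\sqrt{\log n}$, $\phi=1/(4T)$ and $\epsilon=\sqrt{m\phi}$. Let $e_0,\dots,e_m$ be the standard basis of $\mathbb R^n$. Machine 1 holds $e_0$, and machine 2 holds $e_0+\epsilon e_i$ for $1\le i\le m$. Set
$$\lambda=\epsilon\kappa\sigma,\qquad R_0=17\kappa\sigma\sqrt{mT},\qquad \mu=(\lambda+R_0,-\kappa\sigma,\dots,-\kappa\sigma).$$
The event $\|\xi\|_\infty<\kappa$ has probability at least $1-1/n$. On it,
$$R:=b_0-\lambda>16\kappa\sigma\sqrt{mT},\qquad b_i\in(-2\kappa\sigma,0)\quad(i\ge1).$$

*The solution.* On this event, $|\lambda+\epsilon b_i|<\lambda$ for $i\ge1$. So the unique solution has coefficient $R$ on $e_0$ and no other nonzeros. Thus $\mathbb E\|\alpha^\star\|_0\le2$.

The fit is 1-Lipschitz in $b$ and equals $R_0e_0$ at $b=\mu$. Hence $\|A\alpha^\star-R_0e_0\|\le\sigma\|\xi\|$ always. Only machine 2 contributes to the last $m$ coordinates, and $\sqrt m/\epsilon=2\sqrt T$. Therefore $\|A\alpha^\star_{[2]}\|\le3\sqrt T\sigma\|\xi\|$, and
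$$\|\alpha^\star\|_M=\|A\alpha^\star-2A\alpha^\star_{[2]}\|\le R_0+7\sqrt T\sigma\|\xi\| .$$
This gives $\mathbb E\|\alpha^\star\|_M^2=O(\sigma^2nT\log n)$.

*The iterates.* Work on the same event, and replace $\|\alpha\|_1$ in (2) by $\sum_i\alpha_i$. As long as the resulting iterates are positive, they are the true iterates.

Let $a$ be the coefficient on machine 1 and $\beta_1,\dots,\beta_m$ those on machine 2. Write
$$B=\sum_i\beta_i,\qquad z=a+B-R,\qquad \bar b=\frac1m\sum_{i\ge1}b_i,\qquad B^\circ=\frac{m\bar b}\epsilon .$$
Then $|B^\circ|<R/4$. Solving the two quadratic subproblems gives
$$a^{t+1}=a^t-\frac{z^t}2,\qquad z^{t+1}=\frac{\phi\,(z^t-B^t+B^\circ)}{2(1+\phi)},\qquad \beta_i^t=\frac{B^t}m+(1-2^{-t})\frac{b_i-\bar b}\epsilon .$$
Start from $a^0=B^0=0$ and $z^0=-R$. By induction, for $1\le t\le T$,
$$|z^t|\le\phi R,\qquad|a^t-R/2|\le(t-1)\phi R/2,\qquad|B^t-R/2|\le t\phi R\le R/4 .$$
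Thus $a^t>0$ and $\beta_i^t>R/(4m)-2\kappa\sigma/\epsilon>0$. So all $n$ coordinates are nonzero with probability at least $1-1/n$. $\square$

### D.3 Proof of Proposition 6

Take a complete $q$-ary tree of depth $p$, where $q=2^p$. It has $n$ leaves. Give each internal node $w$ its own coordinate $x_w$, and add one further coordinate $z$. Let $t_1<\dots<t_q$ be equally spaced from $-2p$ to $2p$, with spacing $\eta=4p/(q-1)$.

For a leaf $v$ and an ancestor $w$, define affine functions by $L_{v,v}=0$ and
$$L_{w,v}(x)=t_ix_w-\tfrac12t_i^2+\omega L_{wi,v}(x),$$
where $wi$, the $i$-th child of $w$, lies on the path to $v$. Choose $\omega>0$ so small that every $|\omega L_{w,v}|$ is at most $\min(\eta^2/8,1/4)$ on the cube $\|x\|_\infty\le2p$.

*Claim.* Let $x$ lie in the cube and let $w$ have height $l$. We can change at most $2^l-1$ coordinates in the subtree of $w$, each by at most $\eta$ and staying in the cube, so that exactly $2^l$ leaves maximize $L_{w,v}$. Their gradients are affinely independent.

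The case $l=0$ is trivial. For $l\ge1$, choose $i$ with $x_w\in[t_i,t_{i+1}]$, and apply the claim to the children $wi$ and $w(i+1)$. Note that
$$t_kx_w-\tfrac12t_k^2=\tfrac12x_w^2-\tfrac12(x_w-t_k)^2 .$$
The terms multiplied by $\omega$ change any comparison by at most $\eta^2/4$. So throughout $[t_i,t_{i+1}]$, every other child is strictly beaten by child $i$ or child $i+1$. Child $i$ wins at $t_i$, and child $i+1$ wins at $t_{i+1}$. Hence some $x_w$ in this interval makes them tie.

Consider an affine dependence among the maximizing gradients. Since $t_i\ne t_{i+1}$, the coordinate $x_w$ forces the coefficients within each child to sum to zero. The two subtrees use disjoint coordinates, so all coefficients vanish by induction. This proves the claim.

At the root, write $L_v(x)=\langle\gamma_v,x\rangle+c_v$. Let $A$ have the columns
$$a_v=\frac{(1,\ \omega\gamma_v)}{1-\omega c_v}.$$
For $y=(z,x)$ we have
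$$\langle a_v,y\rangle-1=\frac{z+\omega L_v(x)-1}{1-\omega c_v}.$$

For large $p$, with probability at least $0.9$, the $z$-coordinate of $\xi$ lies in $[-2,2]$ and its other coordinates lie in the cube. Apply the claim to those coordinates to obtain $x'$, and set
$$y=\big(1-\omega\max_vL_v(x'),\ x'\big).$$
Then $\langle a_v,y\rangle\in[\frac13,1]$ for every leaf $v$. The value 1 is attained by exactly $2^p$ columns, and they are linearly independent. Finally, for large $p$,
$$\|y-\xi\|\le2+\tfrac54+2^{p/2}\eta\le4 .\qquad\square$$
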